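# On Local State-Space Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured state-space duality (SSD) [Dao & Gu, 2024] rewrites a state-space model (SSM) with scalar state matrices as masked attention. Each query, key and gate of that dual depends on one token. Hu et al. (2025) extend the duality to larger classes of SSMs, but their single-head duals read the whole prefix, or even the future. We ask how many tokens a dual has to read. For SSMs with $N$ states, dense input-dependent state matrices and memory length $\tau$, we prove that (i) 1-semiseparable masked attention that reads $W$ tokens needs $N^{T/W}$ heads at length $T$, up to polynomial factors; (ii) two delta-rule heads of width $N+1$, with bounded weights and step sizes in $[0,2-\delta]$, form an exact dual at every length while reading $O(N+\sqrt{\delta N\tau})$ tokens; (iii) with bounded weights, this window is optimal up to a constant factor, whatever the number of heads, their widths or their forget gates; and (iv) for $N\ge3$, a single head needs a window of $T-1$ tokens. In particular, the optimal window is $\Theta(N+\sqrt{N\tau})$ for the standard delta rule and $\Theta(N)$ when reflections are allowed.

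## 1 Introduction

Structured state-space duality identifies a linear recurrence with an attention layer. A selective SSM reads tokens $w_t=(A_t,b_t,c_t)$ and applies the kernel $M_{t,s}=c_t^\top A_t\cdots A_{s+1}b_s$ to its input. If $A_t=a_tI$, this kernel is masked attention with queries $c_t$, keys $b_t$ and gates $a_t$ (Dao and Gu, 2024). The dual is an architecture, and not only a matrix identity, because its parameters at time $t$ are functions of $w_t$.

Hu et al. (2025) give three more general duals, and each reads more of the sequence than the last.

1. A diagonal SSM is a sum of $N$ heads that read one token (their Section 4.1).
2. An invertible diagonal SSM is one head, whose queries and keys contain a product over the entire prefix (their Section 4.2).
3. A general SSM is one head exactly when a condition on "new columns" holds (their Theorem 4.1). Whether column $t$ is new depends on the rows below it, so this construction reads the future.

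An attention layer, however, computes its parameters from the current token or from a short window. This suggests the following question.

> How many tokens must the queries, keys and gates read for attention to be dual to every SSM?

For masked attention, we show that no fixed window works with any fixed number of heads. A finite answer appears once the heads use the delta rule. Let $\|A_t\|\le e^{-1/\tau}$, and let the step sizes lie in $[0,2-\delta]$. The shortest window that works at all lengths with bounded weights is

$$
W^\star=\Theta\big(N+\sqrt{\delta N\tau}\big).
$$

**Contributions.**

- **Head Count of Masked Attention (Section 4.1).** The least number of masked-attention heads with window $W$ lies between $N^{\ell-2}$ and $TN^{\ell+1}$, where $\ell=\lfloor (T-1)/W\rfloor$.
- **A Two-Head Dual (Section 4.2).** Two ungated DeltaNet heads reproduce every kernel exactly. Their widths, window and weight bounds do not depend on $T$.
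- **The Optimal Window (Section 4.3).** We prove a matching lower bound for arbitrarily many gated heads of arbitrary width.
- **One Head and Short Windows (Section 5).** One head fails already on invertible diagonal SSMs, so the dependence on the prefix in the second dual above cannot be removed. For $\tau\ge N$, the window lower bound also survives a constant error, up to logarithmic factors.

**Organization.** Section 2 discusses earlier work and Section 3 gives definitions. Section 4 contains the main results and Section 5 the limitations. The longer proofs are in Appendix A.

**Notations.** All matrices are real. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. We set $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $\Phi(t,s)=A_t\cdots A_{s+1}$, with $\Phi(t,t)=I$. The Hadamard product is $\odot$. We identify $\mathbb R^N$ with the first $N$ coordinates of $\mathbb R^{N+1}$.

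## 2 Related Work

**State-Space Duality.** The duals of Dao and Gu (2024) and Hu et al. (2025) are described above. Rochau (2026) tracks how a change of basis alters the window on which the coefficients depend. He asks which windows a diagonal realization of a non-diagonal model requires, and gives a test that excludes single-token realizations with time-shared maps. Theorem 4.1 settles the worst case for every window and allows arbitrary dependence on position.

**Delta-Rule Attention.** DeltaNet (Schlag et al., 2021; Yang et al., 2024) uses transitions $I-\beta kk^\top$ with $\beta\in[0,1]$. Gated DeltaNet adds a scalar forget gate (Yang et al., 2025). Grazzi et al. (2025) show that the larger range $\beta\in[0,2]$ improves state tracking, and that $O(N)$ such factors express any $N\times N$ contraction. We quantify what the larger range is worth in units of window length.

**Simulation with a Window.** Peng et al. (2025) factor the product of a block of transitions, apply the factors during the next block, and let the query correct for the delay. We borrow this idea. Siems et al. (2025) use it to track permutations of $N$ elements with reflections and a window of $2(N-1)$ tokens.

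The closest result is due to Merrill et al. (2026, Theorem 11). They simulate any rational $N$-state weighted automaton with a head of width $2N+1$. The construction uses unrestricted step sizes and blocks of $8N^2+5N+1$ tokens; see also the summary in Siems et al. (2026). These constructions propagate one initial vector, whereas a dual must also take in a new value at every step. We know of no earlier lower bound on the window of delta-rule heads.

**Tools.** Turning a vector by many projections with little loss is the quantum Zeno construction (Aharonov and Vardi, 1980); see Oikhberg (1999) for products of projections in general. The rank argument in Theorem 4.1 is in the style of Nisan (1991). Appendix A.4 correlates a matrix-valued function with a group representation, a device familiar from Gowers and Hatami (2017).

## 3 Background

We first define the SSMs and then the attention layers that may serve as their duals.

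### 3.1 Selective SSMs and Their Kernels

**Definition 3.1 (SSM with Memory Length $\tau$).** Fix $N\ge2$ and $0<\tau<\infty$, and put $\rho=e^{-1/\tau}$. A *token* is a triple $w=(A,b,c)$ with $A\in\mathbb R^{N\times N}$, $b,c\in\mathbb R^N$, $\|A\|\le\rho$ and $\|b\|,\|c\|\le1$. A token sequence defines the SSM

$$
h_t=A_th_{t-1}+b_tx_t,\qquad y_t=c_t^\top h_t,\qquad h_0=0 .
$$

Its *kernel* is the lower triangular matrix with entries $M_{t,s}=c_t^\top\Phi(t,s)b_s$ for $s\le t$.

Thus $y=Mx$, and $M$ is $N$-semiseparable. We take $x_t$ to be a scalar, since the same kernel acts on every channel. A selective model with matrices $A(\cdot),b(\cdot),c(\cdot)$ obeying these bounds uses a subset of the tokens.

### 3.2 Attention Heads and Local Duals

One formula covers masked attention and the delta rule.

**Definition 3.2 (Head).** A *head* of width $D$ has queries $q_t\in\mathbb R^D$, unit keys $k_t\in\mathbb R^D$ and scalars $\alpha_t,\beta_t,\gamma_t$. It computes

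$$
z_t=\alpha_t(I-\beta_tk_tk_t^\top)z_{t-1}+\gamma_tk_tx_t,\qquad y_t=q_t^\top z_t,\qquad z_0=0 .
$$

- It is a *masked-attention head* if $\beta_t=0$ for all $t$.
- It is a *DeltaNet head* if $\alpha_t=1$ and $\gamma_t=\beta_t\lambda_t$ for all $t$. Here $\lambda_tx_t$ is the value.
- For $\delta\in[0,1]$, it is *$\delta$-admissible* if $|\alpha_t|\le1$ and $0\le\beta_t\le2-\delta$.
- Its *weights are bounded by* $\Lambda$ if $\|q_t\|\le\Lambda$ and $|\gamma_t|\le\Lambda$.

We call $I-\beta kk^\top$ a *step*, and a *$\delta$-step* if $0\le\beta\le2-\delta$. The standard delta rule is the case $\delta=1$, and $\delta=0$ permits reflections.

Let $L_{t,s}=\alpha_t\cdots\alpha_{s+1}$ be the 1-semiseparable (1-SS) mask, and let $Q,K$ have rows $q_t^\top,k_t^\top$. The kernel of a head has the attention form (Yang et al., 2025)

$$
(L\odot QK^\top)\,\big(I+\operatorname{diag}(\beta)\operatorname{stril}(L\odot KK^\top)\big)^{-1}\operatorname{diag}(\gamma),
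$$

where $\operatorname{stril}$ is the strictly lower triangular part. For $\beta=0$ this is the 1-SS masked attention of Hu et al. (2025), after absorbing $\gamma$ into the keys. A diagonal SSM with $H$ states is a sum of $H$ such heads of width one.

**Definition 3.3 (Local Dual).** A *$W$-local rule* specifies the parameters of finitely many heads at time $t$ as arbitrary functions of $t$ and $w_{t-W+1},\dots,w_t$. Tokens at times $t\le0$ are $(0,0,0)$. The rule is a *dual at length $T$* if the kernels of its heads sum to $M$ for every sequence of $T$ tokens. It *has error $\varepsilon$* if they do so up to $\varepsilon$ in each entry.

## 4 Main Theory

Section 4.1 treats masked attention. Section 4.2 constructs the two-head dual, and Section 4.3 shows that its window is optimal.

### 4.1 Local Duality for 1-SS Masked Attention

Our lower bounds on windows and head counts use sequences whose informative tokens are $W$ positions apart.

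**Lemma 4.1 (Probe Sequences).** Let $n\ge1$ and $T=(n+1)W+1$. Given $\|b\|,\|c\|\le1$ and matrices $\|g_1\|,\dots,\|g_n\|\le1$, set

$$
w_1=(\rho I,b,0),\qquad w_{iW+1}=(\rho g_i,0,0)\ \ (1\le i\le n),\qquad w_T=(\rho I,0,c).
$$

Let every other token be $(\rho I,0,0)$. Then $M_{T,1}=\rho^{T-1}c^\top g_n\cdots g_1b$. For each head of a $W$-local rule, the $(T,1)$ entry of its kernel has the form

$$
u(c)^\top\Psi_n(g_n)\cdots\Psi_1(g_1)\,v(b),\qquad \Psi_i(g)=a_i(g)\Pi_i(g),
$$

where $a_i(g)$ is a product of $W$ gates and $\Pi_i(g)$ is a product of $W$ steps. For a $\delta$-admissible head with weights bounded by $\Lambda$, we have $\|u(c)\|,\|v(b)\|\le\Lambda$.

*Proof.* The parameters at times $1,\dots,W$ see only $b$. Those at times $iW+1,\dots,(i+1)W$ see only $g_i$, and those at time $T$ see only $c$. Group the factors of the kernel entry accordingly. The last claim holds because $\delta$-steps have norm at most one. ∎

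**Theorem 4.1 (Head Count of Local Masked Attention).** Let $\ell=\lfloor(T-1)/W\rfloor\ge2$. Let $H$ be the least number of masked-attention heads, of arbitrary widths, in a $W$-local dual at length $T$. Then

$$
N^{\ell-2}\le H\le TN^{\ell+1}.
$$

*Proof.* **Part 1: Lower Bound.** Apply Lemma 4.1 with $n=\ell-1$ and $b=c=e_1$. A *path* is a sequence $p=(p_0,\dots,p_n)\in\{1,\dots,N\}^{n+1}$ with $p_0=p_n=1$. There are $N^{\ell-2}$ paths.

For paths $p,p'$, take $g_i=e_{p_i}e_{p_{i-1}}^\top$ for odd $i$ and $g_i=e_{p'_i}e_{p'_{i-1}}^\top$ for even $i$. Then $c^\top g_n\cdots g_1b$ is $1$ if $p=p'$ and $0$ otherwise. As a matrix indexed by $(p,p')$, the probed entry of $M$ therefore has rank $N^{\ell-2}$.

A masked-attention head has $\Pi_i=I$. It contributes $u(c)^\top v(b)\prod_ia_i(g_i)$, which is a function of $p$ times a function of $p'$. Hence $H\ge N^{\ell-2}$.

**Part 2: Upper Bound.** Use one head of width one for each source $s\le T$ and each $(i_0,\dots,i_\ell)\in\{1,\dots,N\}^{\ell+1}$. Put $s_j=s+jW$.

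The head has key $1$ and writes only at time $s$, with $\gamma_s=(b_s)_{i_0}$. Its gate is $\Phi(s_j,s_{j-1})_{i_j,i_{j-1}}$ at time $s_j$ for $j\ge1$, and is $1$ at all other times. For $s_j\le t<s_{j+1}$, its query is $(c_t^\top\Phi(t,s_j))_{i_j}$ if $i_{j+1}=\dots=i_\ell=1$. All other queries are zero.

These parameters are $W$-local. Summing over $(i_0,\dots,i_\ell)$ multiplies out $c_t^\top\Phi(t,s)b_s$. ∎

**Remark 4.1.** The lower bound assumes nothing about the size of the gates or weights. It applies in particular to diagonal SSMs with $W$-local coefficients, which need at least $N^{\ell-2}$ states.

### 4.2 Local Duality with Two Delta-Rule Heads

The construction alternates between two phases. In one, a head takes in new values at the cost of a drifting change of basis. In the other, it undoes the drift.

The first phase rests on an elementary identity. It is a variant of the step that brings a time-varying system to input-normal form (Dewilde and van der Veen, 1998), and we claim no novelty for it.

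**Lemma 4.2 (Writing One Value).** For $F\in\mathbb R^{N\times N}$ and $f\in\mathbb R^N$, there are a unit vector $k\in\mathbb R^N$ and $\beta\in[0,1]$ such that $G=F+fk^\top$ satisfies

$$
G(I-\beta kk^\top)=F,\qquad \beta Gk=f .
$$

*Proof.* The $N\times(N+1)$ matrix $[F,\,-f]$ has a nonzero null vector $(u,\sigma)$. Scale it so that $\sigma\ge0$ and $\|u\|+\sigma=1$. Write $u=\beta k$ with $\beta=\|u\|$ and $\|k\|=1$. Then $\beta Fk=(1-\beta)f$, so $\beta Gk=f$. It follows that $G(I-\beta kk^\top)=G-fk^\top=F$. ∎

The second phase has to apply an arbitrary matrix of norm slightly less than one.

**Lemma 4.3 (Factoring a Strict Contraction).** Let $m\ge16$ be an integer, and let $G\in\mathbb R^{N\times N}$ satisfy $\|G\|\le e^{-11\delta/m}$. Put $B=N(m+2)$. There are $\delta$-steps $S_1,\dots,S_B$ on $\mathbb R^{N+1}$ such that $S_B\cdots S_1z=Gz$ for all $z\in\mathbb R^N$.

*Proof.* See Appendix A.1. ∎

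**Theorem 4.2 (Two-Head Local Duality).** For every $N$, $\tau$ and $\delta\in[0,1]$, there is a $W$-local rule with

$$
W\le54N+10\sqrt{\delta N\tau}
$$

that is a dual at every length. It consists of two $\delta$-admissible DeltaNet heads of width $N+1$. The queries satisfy $\|q_t\|\le1$, and $|\gamma_t|\le2(\tau+1)$. The rule depends on the position $t$ only through $t$ modulo $2W/3$.

*Proof.* See Appendix A.2. ∎

**Remark 4.2 (Source of the Square Root).** In a block of $B$ tokens, each of the $N$ directions gets about $B/N$ steps. Reversing a direction in that many steps loses a fraction of about $\delta N/B$ of its length. Over the same block, the SSM itself loses about $B/\tau$. The head can afford its loss once $B^2\gtrsim\delta N\tau$.

**Remark 4.3 (Weighted Automata).** If $b_t=0$ for $t>1$, only one of the two heads is needed. Divide the transitions of an $N$-state weighted automaton by a constant so that $\tau=1$. One head of width $N+1$, with step sizes in $[0,1]$ and window at most $64N$, then computes the weight of every word up to a known positive factor depending on its length.

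Merrill et al. (2026) use a quadratic window and unrestricted step sizes, but they stay within $\mathbb Q$ and need no rescaling. Proposition 4.1 below uses finitely many tokens, so a linear window is optimal for automata as well.

### 4.3 The Optimal Window

The two terms of the window have different causes. The first comes from the rank of a step.

**Proposition 4.1 (Rank Bound).** Suppose a $W$-local rule with $H$ heads is a dual at some length $T\ge(4H+1)W+1$. Then $W\ge(N-1)/2$. The widths, gates, step sizes and weights are unrestricted.

*Proof.* See Appendix A.3. ∎

The second comes from the norm that a $\delta$-step loses whenever it moves a vector. Put

$$
\kappa=\min\Big\{\frac1{25},\ \frac{\delta N}{1024\,W}\Big\}.
$$

**Proposition 4.2 (Energy Bound).** Suppose a $W$-local rule has $H$ heads, all $\delta$-admissible with weights bounded by $\Lambda$. If it has error $\varepsilon$ at length $(n+1)W+1$, where $n\ge1$, then

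$$
e^{-(n+1)W/\tau}\le H\Lambda^2e^{-\kappa n}+\varepsilon .
$$

*Proof.* See Appendix A.4. ∎

Let $W^\star(N,\tau,\delta)$ be the least $W$ for which some $W$-local rule is a dual at every length, using finitely many $\delta$-admissible heads with bounded weights. The number of heads, their widths and the weight bound may depend on $N,\tau,\delta$ in any way.

**Theorem 4.3 (Optimal Window of State-Space Duality).** For all $N\ge2$, $\tau>0$ and $\delta\in[0,1]$,

$$
\frac1{64}\big(N+\sqrt{\delta N\tau}\big)\ \le\ W^\star(N,\tau,\delta)\ \le\ 54N+10\sqrt{\delta N\tau}.
$$

*Proof.* The upper bound is Theorem 4.2. For the lower bound, write $W=W^\star$. Proposition 4.1 gives $W\ge(N-1)/2\ge N/4$. Letting $n\to\infty$ in Proposition 4.2 with $\varepsilon=0$ gives $W/\tau\ge\kappa$.

If $\kappa=\delta N/(1024W)$, then $W\ge\sqrt{\delta N\tau}/32$. Otherwise $W\ge\tau/25$, which together with $W\ge N/4$ gives $W\ge\sqrt{N\tau}/10$. In both cases $W\ge\frac1{32}\max\{N,\sqrt{\delta N\tau}\}$. ∎

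**Remark 4.4 (Negative Eigenvalues).** With window-dependent parameters and finite memory length, step sizes in $[0,1]$ already give every kernel. Allowing reflections shortens the required window from $\Theta(N+\sqrt{N\tau})$ to $\Theta(N)$. The shorter order is reached exactly when $\delta=O(N/\tau)$.

**Remark 4.5 (Bounded Weights Are Needed).** Apply Theorem 4.2 to the tokens $(A_t/2,b_t,c_t)$, whose memory length is less than $2$. Then multiply $q_t$ by $2^t$ and $\gamma_t$ by $2^{-t}$. The result is a dual with window $O(N)$ and exponentially growing queries, as in the rescaling of Hu et al. (2025, Section 4.2). Proposition 4.2 shows that exponential growth is unavoidable whenever $W/\tau<\kappa$.

## 5 Limitations of Local State-Space Duality

We show that Theorem 4.2 cannot be improved by dropping a head, or substantially by tolerating a constant error when $\tau\ge N$.

**Impossibility of a Local Dual with One Head.** A head that must record a value at every step has no steps left for moving what it has stored.

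**Proposition 5.1.** Let $N\ge3$ and $T\ge W+2$. No $W$-local rule with one head is a dual at length $T$, whatever its width, gates, step sizes and weights. This holds even if every $A_t$ is diagonal with positive diagonal entries.

*Proof.* It suffices to take $T=W+2$. For $\sigma\in\{1,\frac12\}$, let $E_\sigma$ be the identity matrix with its third diagonal entry replaced by $\sigma$. For $c\in\{e_2,e_3\}$, set

$$
w_1=\big(\rho I,\tfrac12(e_2+e_3),0\big),\qquad w_2=(\rho E_\sigma,e_1,e_1),\qquad w_T=(\rho I,0,c),
$$

and let $w_s=(\rho I,e_1,e_1)$ for $2<s<T$. As a matrix indexed by $(c,\sigma)$, the entry $M_{T,1}$ equals

$$
\tfrac12\rho^{T-1}\begin{pmatrix}1&1\\1&\frac12\end{pmatrix},
$$

which has rank two.

Suppose one head is a dual. Define $\phi_T=q_T$ and $\phi_{s-1}=\alpha_s(I-\beta_sk_sk_s^\top)\phi_s$, so that $M_{T,s}=\gamma_sk_s^\top\phi_s$. Let $2\le s<T$. Since $M_{s,s}=1$, we have $\gamma_s\ne0$. Since $M_{T,s}=0$, we get $k_s^\top\phi_s=0$, and hence $\phi_{s-1}=\alpha_s\phi_s$. Therefore

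$$
M_{T,1}=(\alpha_2\cdots\alpha_{T-1})\cdot\gamma_1k_1^\top\phi_{T-1}.
$$

The first factor does not depend on $c$. The second does not depend on $\sigma$, because the window at time $T$ starts at position $3$. So the matrix has rank at most one, a contradiction. ∎

**Impossibility of Approximation with a Short Window.** The energy bound applies already on sequences of length comparable to $\tau$.

**Proposition 5.2.** Let $W\le\tau$ and $T\ge2\tau+1$. Suppose a $W$-local rule with $H$ heads, all $\delta$-admissible with weights bounded by $\Lambda$, has error $1/20$ at length $T$. Then

$$
H\Lambda^2\ \ge\ \frac1{12}\exp\Big(\min\Big\{\frac{\tau}{50W},\ \frac{\delta N\tau}{2048\,W^2}\Big\}\Big).
$$

*Proof.* Take $n=\lfloor\tau/W\rfloor$ in Proposition 4.2. Then $(n+1)W\le2\tau$ and $n\ge\tau/(2W)$. Finally, $e^{-2}-1/20>1/12$. ∎

Suppose $\tau\ge N$ and $H,\Lambda$ are polynomial in $\tau$. Proposition 5.2 then forces $W=\Omega(\sqrt{\delta N\tau}/\log\tau)$. For standard step sizes and a window of fixed length, it forces $H\Lambda^2$ to be exponential in $\tau$.

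**Remark 5.1 (Scope).** The results concern the kernel of one layer over the real numbers. The rule in Theorem 4.2 is computed by matrix factorizations of the window, and we do not claim that it is continuous, cheap or learnable. The lower bounds do not cover parameters supplied by earlier recurrent layers, or heads that combine the delta rule with coordinatewise gates. We have not optimized the constants.

## 6 Conclusion

We determined how much of the sequence an attention dual of a general SSM has to read. Local 1-SS masked attention needs exponentially many heads, and a single head needs essentially the whole prefix. Two delta-rule heads suffice with a window of $\Theta(N+\sqrt{\delta N\tau})$ tokens. With bounded weights, adding heads, width or forget gates shortens this window by at most a constant factor.

## Appendix A Proof of Main Text

### A.1 Factoring a Strict Contraction (Lemma 4.3)

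For a unit vector $u\in\mathbb R^N$, let $R(u,a)=I-(1-a)uu^\top$. We say that a product of steps on $\mathbb R^{N+1}$ *realizes* an $N\times N$ matrix if it agrees with that matrix on $\mathbb R^N$. Such a product maps $\mathbb R^N$ into itself, so realizations compose. For $a\in[0,1]$, one $\delta$-step realizes $R(u,a)$.

**Step 1: Reverse one direction.** Put

$$
\omega=\pi/m,\qquad r=1-\delta(1-\cos\omega),\qquad \mu=r^m .
$$

For $0\le j\le m$, let $u_j=r^j\big(\cos(j\omega)\,u+\sin(j\omega)\,e_{N+1}\big)$. For $j\ge1$, let $d_j=u_{j-1}-u_j$. The step with key $d_j/\|d_j\|$ and size $\beta=\|d_j\|^2/(d_j^\top u_{j-1})$ maps $u_{j-1}$ to $u_j$. Its size is positive and equals

$$
\beta=\frac{1-2r\cos\omega+r^2}{1-r\cos\omega}=2-\frac{1-r^2}{1-r\cos\omega}=2-\delta\,\frac{1+r}{1+\delta\cos\omega}.
$$

Since $r\ge\delta\cos\omega$, we have $\beta\le2-\delta$.

These $m$ steps send $u$ to $u_m=-\mu u$. Their keys lie in the span of $u$ and $e_{N+1}$, so they fix every vector of $\mathbb R^N$ orthogonal to $u$. Hence they realize $R(u,-\mu)$.

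**Step 2: Bound the loss.** We have $1-r\le\delta\pi^2/(2m^2)\le5\delta/m^2<0.02$. Also $\ln(1-x)\ge-1.1x$ on $[0,0.02]$. Therefore

$$
\mu^2=r^{2m}\ge e^{-11\delta/m}\ge\|G\| .
$$

**Step 3: Realize $\mu^2O$ for an orthogonal matrix $O$.** Split $\mathbb R^N$ orthogonally into lines on which $O=\pm1$ and planes on which $O$ is a rotation. We treat each summand by a map that fixes its orthogonal complement.

On a line spanned by $u$, use $R(u,\mu^2)$ if $O=1$, and $R(u,\mu)R(u,-\mu)$ if $O=-1$. This takes at most $m+1$ steps.

On a plane with orthonormal basis $u,\bar u$, the matrix $R(\bar u,\mu)R(u,-\mu)$ acts as $\mu$ times a reflection. Every plane rotation is a product of two reflections, so the plane takes $2(m+1)$ steps.

In total, $\mu^2O$ takes at most $N(m+1)$ steps.

**Step 4: Realize $G$.** Write $G=OP$ with $O$ orthogonal and $0\preceq P\preceq\mu^2I$. By the spectral theorem, $\mu^{-2}P$ is a product of $N$ matrices $R(u,a)$ with $a\in[0,1]$. So $G=(\mu^2O)(\mu^{-2}P)$ takes at most $N(m+2)$ steps. Pad with steps of size zero. ∎

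### A.2 Two-Head Local Duality (Theorem 4.2)

**Step 1: Choose the constants.** Set

$$
m=\max\big\{16,\ \big\lceil\sqrt{11\delta\tau/N}\,\big\rceil\big\},\qquad B=N(m+2),\qquad \lambda=\frac2{1-\rho}.
$$

Then $3B\le54N+10\sqrt{\delta N\tau}$. Since $\rho\le\tau/(\tau+1)$, we have $\lambda\le2(\tau+1)$. Moreover, $11\delta/m\le Nm/\tau\le B/\tau$ and $11/16<\ln2$. Hence

$$
\max\{\rho^B,\tfrac12\}\le e^{-11\delta/m}.\tag{A.1}
$$

Fix, once and for all, a choice of the outputs of Lemmas 4.2 and 4.3 as functions of their inputs.

**Step 2: Split the input.** For $j\in\mathbb Z$, let $t_j=jB$ and $I_j=\{t_{j-1}+1,\dots,t_j\}$. Set $x_t=0$ for $t\le0$. One head is responsible for the inputs in odd blocks, and the other for those in even blocks.

Fix a head, and call the blocks it is responsible for *active*. Let $\bar h_t$ be the state of the SSM when all inputs outside these blocks are replaced by zero. By linearity, it suffices for the head to output $c_t^\top\bar h_t$ at every time.

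We maintain the following invariant for each active block $I_j$:

$$
z_{t_{j-1}}=\bar h_{t_{j-2}}\in\mathbb R^N.\tag{A.2}
$$

It holds for the first active block with $j\le1$ and $j\ge0$, because both sides vanish there.

**Step 3: Write during the active block $I_j$.** Put $G_{t_{j-1}}=\Phi(t_{j-1},t_{j-2})$. The block $I_{j-1}$ is inactive, so (A.2) gives $\bar h_{t_{j-1}}=G_{t_{j-1}}z_{t_{j-1}}$.

For $t\in I_j$, apply Lemma 4.2 with $F=A_tG_{t-1}$ and $f=b_t/\lambda$. This gives $k_t\in\mathbb R^N$, $\beta_t\in[0,1]$ and

$$
G_t=A_tG_{t-1}+\lambda^{-1}b_tk_t^\top .
$$

Set $\alpha_t=1$, $\gamma_t=\lambda\beta_t$ and $q_t=G_t^\top c_t$. Then $z_t$ stays in $\mathbb R^N$, and by induction on $t$,

$$
G_tz_t=A_tG_{t-1}z_{t-1}+b_tx_t=\bar h_t .
$$

So the head outputs $q_t^\top z_t=c_t^\top\bar h_t$.

For $t=t_{j-1}+i$ with $0\le i\le B$, the recursion for $G_t$ gives

$$
\|G_t\|\le\rho^{B+i}+\tfrac12(1-\rho^i)\le1 .
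$$

Hence $\|q_t\|\le1$. At the end of the block, put $p=\rho^B$. Then

$$
\|G_{t_j}\|\le p^2+\tfrac12(1-p)\le\max\{p,\tfrac12\}.
$$

Indeed, the middle expression equals both $\frac12+p(p-\frac12)$ and $p+(1-p)(\frac12-p)$.

**Step 4: Restore the basis during $I_{j+1}$.** By (A.1), Lemma 4.3 applies to $G_{t_j}$. Let $S_1,\dots,S_B$ be the resulting steps. At time $t=t_j+i$, the head applies $S_i$, with $\alpha_t=1$ and $\gamma_t=0$. Therefore

$$
S_B\cdots S_{i+1}z_t=G_{t_j}z_{t_j}=\bar h_{t_j}.\tag{A.3}
$$

Use the query

$$
q_t=(S_B\cdots S_{i+1})^\top\,\Phi(t,t_j)^\top c_t ,
$$

which has norm at most one. The output is $c_t^\top\Phi(t,t_j)\bar h_{t_j}$. This equals $c_t^\top\bar h_t$, because $I_{j+1}$ is inactive. For $i=B$, equation (A.3) is the invariant (A.2) for the next active block $I_{j+2}$.

**Step 5: Check locality.** In Step 3, the parameters at time $t$ depend on the tokens of $I_{j-1}\cup I_j$ up to time $t$. In Step 4, they depend on the tokens of $I_{j-1}\cup I_j\cup I_{j+1}$ up to time $t$. So the rule is $3B$-local, and it uses $t$ only modulo $2B$. Both heads are DeltaNet heads with $\lambda_t\in\{0,\lambda\}$, and $|\gamma_t|\le\lambda$. ∎

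### A.3 Rank Bound (Proposition 4.1)

Suppose $2W<N-1$. We construct a linear combination of probe sequences on which every head vanishes and the SSM does not. Apply Lemma 4.1 with $n=4H$, and mark the objects of head $j$ by a superscript $j$.

**Step 1: Linearize.** Let $J=\operatorname{diag}(1,2,\dots,N)/N$. Let $\mathcal F$ be the vector space of formal combinations $\xi=\sum_g\xi_g[g]$, where $g$ ranges over $I$, $J$ and the matrix units $e_pe_{p'}^\top$. Put $\hat\xi=\sum_g\xi_gg$, and extend $\Psi_i^j$ and $a_i^j$ linearly to $\mathcal F$.

Summing the duality identity over probe sequences gives, for all $\xi_1,\dots,\xi_n\in\mathcal F$,

$$
\rho^{(n+1)W}c^\top\hat\xi_n\cdots\hat\xi_1b=\sum_{j=1}^Hu^j(c)^\top\Psi^j_n(\xi_n)\cdots\Psi^j_1(\xi_1)\,v^j(b).\tag{A.4}
$$

**Step 2: Cancel the gate of head $j$.** For $i\in\{4j-2,4j\}$, choose a nonzero $\xi_i$ in the span of $[I]$ and $[J]$ with $a_i^j(\xi_i)=0$. Then

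$$
\Psi_i^j(\xi_i)=\sum_{g\in\{I,J\}}(\xi_i)_g\,a_i^j(g)\big(\Pi_i^j(g)-I\big).
$$

A product of $W$ steps differs from the identity by a matrix of rank at most $W$. So $\Psi_i^j(\xi_i)$ has rank at most $2W$. On the other hand, $\hat\xi_i$ has rank at least $N-1$, because the diagonal entries of $J$ are distinct.

**Step 3: Annihilate head $j$.** Consider the two linear maps on $\mathcal F$ given by

$$
\xi\mapsto\Psi^j_{4j}(\xi_{4j})\,\Psi^j_{4j-1}(\xi)\,\Psi^j_{4j-2}(\xi_{4j-2}),\qquad\qquad \xi\mapsto\hat\xi_{4j}\,\hat\xi\,\hat\xi_{4j-2}.
$$

The first has rank at most $(2W)^2$. The second has rank at least $(N-1)^2$, since $\hat\xi$ ranges over all $N\times N$ matrices. Hence some $\xi_{4j-1}$ is sent to zero by the first map and to a matrix $Z_j\ne0$ by the second. Choose $p_j,p_j'$ with $(Z_j)_{p_j,p_j'}\ne0$.

**Step 4: Join the pieces.** Put $p_0=1$, $b=e_1$, $c=e_{p_H}$ and $\xi_{4j-3}=[e_{p_j'}e_{p_{j-1}}^\top]$. The left side of (A.4) is then

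$$
\rho^{(n+1)W}\prod_{j=1}^H(Z_j)_{p_j,p_j'}\ne0 .
$$

The $j$-th term on the right contains the zero product from Step 3, so the right side vanishes. This is a contradiction. ∎

### A.4 Energy Bound (Proposition 4.2)

Let $g$ be a uniformly random $N\times N$ signed permutation matrix. Its entries satisfy $\mathbb E[g_{ab}g_{a'b'}]=1/N$ if $(a,b)=(a',b')$, and the expectation is $0$ otherwise.

**Part 1: One Slot Contracts.** Suppose $\Psi(g)=a(g)\Pi(g)$, where $|a(g)|\le1$ and $\Pi(g)$ is a product of $W$ $\delta$-steps on $\mathbb R^D$. Define a linear operator on $\mathbb R^{D\times N}$ by

$$
\mathcal TX=\mathbb E\big[\Psi(g)Xg^\top\big].
$$

Let $\theta$ be its operator norm with respect to $\|\cdot\|_F$. We claim that $\theta\le1-\kappa$.

Clearly $\theta\le1$, so we may assume $\delta>0$. Choose $X,Y$ of unit Frobenius norm with $\theta=\langle\mathcal TX,Y\rangle$. Writing $\Pi=\Pi(g)$, we have

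$$
\theta\le\mathbb E\,|\langle\Pi X,Yg\rangle|\le\mathbb E\,\|\Pi X\|_F .\tag{A.5}
$$

*Step 1: Movement costs energy.* A step replaces a matrix $Z$ by $Z'=Z-\beta kk^\top Z$. The difference has rank at most one, so

$$
\|Z'-Z\|_*^2=\beta^2\|Z^\top k\|^2\le\frac2\delta\,\beta(2-\beta)\|Z^\top k\|^2=\frac2\delta\big(\|Z\|_F^2-\|Z'\|_F^2\big).
$$

Sum over the $W$ steps, using the triangle and Cauchy–Schwarz inequalities. This gives

$$
\|\Pi X-X\|_*^2\le\frac{2W}\delta\big(1-\|\Pi X\|_F^2\big).
$$

By (A.5), $\mathbb E\|\Pi X\|_F^2\ge\theta^2$. Jensen's inequality now yields

$$
\mathbb E\,\|\Pi X-X\|_*\le\eta:=\sqrt{\frac{2W}\delta(1-\theta^2)} .\tag{A.6}
$$

*Step 2: Split the test matrix.* Take a singular value decomposition $Y=\sum_i\sigma_iy_iu_i^\top$, and put $\nu=2/\sqrt N$. Write $Y=Y'+Y''$, where

$$
Y'=\sum_i\min\{\sigma_i,\nu\}\,y_iu_i^\top,\qquad Y''=\sum_i(\sigma_i-\nu)_+\,y_iu_i^\top .
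$$

Then $\|Y'\|\le\nu$ and $\|Y'\|_F\le1$. Since $(\sigma-\nu)_+\le\sigma^2/(4\nu)$, we also have $\|Y''\|_*\le1/(4\nu)=\sqrt N/8$.

*Step 3: Bound the correlation.* Decompose

$$
\langle\Pi X,Yg\rangle=\langle X,Y'g\rangle+\langle\Pi X-X,Y'g\rangle+\langle\Pi X,Y''g\rangle .
$$

We bound the expected absolute value of each term.

- The first term has second moment $\|Y'^\top X\|_F^2/N\le1/N$. It contributes at most $1/\sqrt N$.
- The second term is at most $\nu\|\Pi X-X\|_*$ in absolute value. By (A.6), it contributes at most $2\eta/\sqrt N$.
- For the third term, $|\langle\Pi X,y_iu_i^\top g\rangle|=|y_i^\top\Pi Xg^\top u_i|\le\|Xg^\top u_i\|$, and $\mathbb E\|Xg^\top u_i\|^2=1/N$. It contributes at most $\|Y''\|_*/\sqrt N\le1/8$.

Since $N\ge2$, inequality (A.5) gives

$$
\theta\le\frac1{\sqrt2}+\frac18+\frac{2\eta}{\sqrt N}.
$$

If $\theta\le24/25$, the claim holds. Otherwise $2\eta/\sqrt N\ge1/8$, because $24/25-1/\sqrt2>1/4$. By the definition of $\eta$, this means $1-\theta^2\ge\delta N/(512W)$. Hence $1-\theta\ge\delta N/(1024W)$, which proves the claim.

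**Part 2: Correlate the Layer with the Product.** In Lemma 4.1, let $g_1,\dots,g_n$ be independent uniform signed permutation matrices. Put $\Gamma=g_n\cdots g_1$. For a function $f$ of the probe sequence, define

$$
\mathcal L(f)=\frac1N\,\mathbb E\sum_{p,p'=1}^N\Gamma_{p',p}\;f(b=e_p,\ g_1,\dots,g_n,\ c=e_{p'}).
$$

The matrix $\Gamma$ has exactly $N$ nonzero entries, each equal to $\pm1$. So $|\mathcal L(f)|\le\max|f|$. For the $(T,1)$ entry of the SSM kernel, where $T=(n+1)W+1$, we get

$$
\mathcal L(M_{T,1})=\rho^{(n+1)W}=e^{-(n+1)W/\tau}.
$$

Now fix a head. Let $U$ have columns $u(e_{p'})$, and let $V$ have columns $v(e_p)$. Both have Frobenius norm at most $\sqrt N\Lambda$. Let $\mathcal T_i$ be the operator of Part 1 for $\Psi_i$. By independence, the value of $\mathcal L$ on the $(T,1)$ entry of this head is

$$
\frac1N\,\mathbb E\,\big\langle U,\ \Psi_n(g_n)\cdots\Psi_1(g_1)\,V\,g_1^\top\cdots g_n^\top\big\rangle=\frac1N\,\big\langle U,\ \mathcal T_n\cdots\mathcal T_1V\big\rangle .
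$$

By Part 1, this is at most $\Lambda^2(1-\kappa)^n\le\Lambda^2e^{-\kappa n}$. Summing over the $H$ heads and adding the error $\varepsilon$ proves the proposition. ∎
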